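\documentclass[submission,copyright,creativecommons]{eptcs}
\providecommand{\event}{}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\can}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\nxt}[1]{\langle #1 \rangle}
\newcommand{\sem}[1]{[\![ #1 ]\!]}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\req}{\mathit{req}}
\newcommand{\ack}{\mathit{ack}}
\newcommand{\wri}{\mathit{wr}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\hit}{\mathit{hit}}

\title{ATL* Lies in No Finite-Variable Fragment\\ of the Alternating-Time $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Fixpoint Variables for ATL*}
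\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
The branching-time logic CTL* can be translated into the modal $\mu$-calculus using only two fixpoint variables. We show that no fixed number of variables suffices to translate its multi-agent extension ATL*, with two agents and the standard perfect recall semantics, into the alternating-time $\mu$-calculus. In particular, ATL* is not contained in Parikh's game logic over one-step coalition moves.

We also determine the cost of the translation. There are ATL* formulas of length $O(n)$, over $O(n)$ atoms, whose $\mu$-calculus equivalents all have $2^{2^{\Omega(n)}}$ variables and length $2^{2^{2^{\Omega(n)}}}$. Both bounds are optimal up to the constant in the top exponent. They hold even if equivalence is required only on finite turn-based games with no cycles other than terminal loops.
\end{abstract}

\section{Introduction}
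\label{sec:intro}

ATL* \cite{AHK} is the standard multi-agent extension of the branching-time logic CTL* \cite{EH}. Its quantifiers say that a coalition can enforce a linear-time property. Both logics can be translated into fixpoint logics: CTL* into the modal $\mu$-calculus \cite{Dam,BC}, and ATL* into the alternating-time $\mu$-calculus, AMC \cite{AHK,AHM}. Such a translation replaces a statement about whole plays by rules about single steps, which is the form used by tableaux and symbolic model checkers.

A fixpoint formula is a tree with up-links, each leading from a variable to its binder. This is also the shape of Reynolds' tableaux for CTL* \cite{Rey}. He describes a state by its \emph{colour}, the set of \emph{hues}, or types of fullpaths, that start there, and he ends by proposing an extension to ATL*. A useful feature of CTL* is that each hue at a state comes from a single hue at a single successor, so hues can be followed one thread at a time. On the fixpoint side, the same feature allows all of CTL* to be written with two variables (see \cite{BGL}). The up-links leaving any subtree then have at most two targets.

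Two variables also suffice for ATL, for parity games with any given number of priorities, and for the whole of Parikh's game logic \cite{Par,Ber}. It is thus natural to ask whether some fixed number suffices for ATL*.

In this paper we show that none does. We use two agents and perfect recall strategies, and prove the following for all sufficiently large $m$ and $n$.
\begin{itemize}
\item Every AMC formula that defines the winner of request-response games with $2m$ pairs has more than $2^{m/4}$ variables. So this ATL* property cannot be expressed in game logic over one-step coalition moves.
\item There is an ATL* formula $\phi_n$ of length $O(n)$, with $n+2$ atoms, one coalition quantifier and only the temporal connectives $F$ and $G$, such that every equivalent AMC formula has more than $2^{2^{n-2}}$ variables and length more than $2^{2^{2^{n-2}}}$.
\end{itemize}
The translation through deterministic automata meets the last two bounds up to the constant in the top exponent.

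The closest earlier result is the theorem of Berwanger, Gr\"adel and Lenzi \cite{BGL} that the variable hierarchy of the $\mu$-calculus is strict. It rests on a preservation theorem for formulas that describe simulation types of strongly connected structures. We take a different, information-theoretic route. The two agents can do arithmetic in a very large finite field using very few states. A part of a formula with few outgoing links learns little from the rest of the formula during such a calculation. Our main lemma says that if each of two such parts is unable to tell many field elements apart, then so is their union. By induction this applies to the whole formula, which therefore cannot be correct.

Section~\ref{sec:syn} defines the logics, and section~\ref{sec:width} introduces a width measure that is controlled both by variables and by size. Sections~\ref{sec:prog} and~\ref{sec:gate} describe the games and their arithmetic. The main lemma is in section~\ref{sec:hide} and the lower bounds follow in section~\ref{sec:lower}. Upper bounds and comparisons are given in section~\ref{sec:upper}.

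\section{Syntax and Semantics}
\label{sec:syn}

A \emph{(turn-based) structure} is a tuple $(S,R,g,o)$. Here $S$ is a non-empty set of states, $R$ is a total binary relation on $S$, $g$ labels states with sets of atoms, and $o:S\rightarrow\{1,2\}$ says which agent owns each state. A \emph{fullpath} is an infinite sequence of states along $R$. A \emph{strategy} for a coalition $A\subseteq\{1,2\}$ chooses a successor after each finite path that ends in a state owned by a member of $A$. The choice may depend on the whole path.

These structures are special cases of the concurrent game structures of \cite{AHK}, so lower bounds for them carry over. General concurrent structures appear only in the upper bound.

Formulas of ATL* are built from atoms using $\neg$, $\wedge$, $X$, $U$ and $\can{A}$. The temporal connectives, and the abbreviations $F$ and $G$, have their usual meanings on fullpaths. The formula $\can{A}\psi$ holds at $s$ iff $A$ has a strategy such that $\psi$ holds on every fullpath from $s$ that follows it. The formulas to be translated are the \emph{state formulas}, that is, Boolean combinations of atoms and formulas $\can{A}\psi$.

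Formulas of AMC are given by
\[
\theta ::= \mathbf{true}\mid\mathbf{false}\mid p\mid\neg p\mid x\mid\theta\vee\theta\mid\theta\wedge\theta\mid\nxt{A}\theta\mid[A]\theta\mid\mu x.\theta\mid\nu x.\theta .
\]
The formula $\nxt{A}\theta$ says that $A$ can force the next state to satisfy $\theta$, and $[A]$ is the dual of $\nxt{A}$. The ordinary modalities $\Diamond$ and $\Box$ are $\nxt{\{1,2\}}$ and $\nxt{\emptyset}$. Translations are always closed formulas.

We use three measures. The \emph{number of variables} of $\theta$ counts distinct variable names, which may be bound and rebound any number of times. The \emph{length} of $\theta$ is the number of nodes of its syntax tree. We call $\theta$ \emph{well-named} if each variable has just one binding subformula, and the \emph{size} of a well-named formula is its number of distinct subformulas, as in \cite{BFL}. Any formula can be made well-named without changing its length, so a lower bound on size is also one on length.

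\section{Graphs, Up-Links and Width}
\label{sec:width}

We treat formulas as graphs, in the manner of the parity formulas of \cite{KMV}.

\begin{definition}[formula graph]
A \emph{formula graph} is a finite directed graph with an initial node. Each node has a priority in $\mathbb{N}$ and a label. The label is a literal or constant (no successors), $\vee$ or $\wedge$ (one or two successors), or a modality (one successor).
\end{definition}

Truth is defined by a game between Verifier and Refuter on pairs $(z,s)$ of a node and a state. At a literal or constant, Verifier wins iff it is true at $s$. At $\vee$ Verifier chooses a successor node, and at $\wedge$ Refuter does. At $\nxt{A}$ play moves to the successor node and to a successor state, chosen by Verifier if $o(s)\in A$ and by Refuter otherwise. At $[A]$ these roles are exchanged. Verifier wins an infinite play iff the largest priority seen infinitely often is even.

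This is a parity game, so each position is won by one of the players. We say that $z$ is \emph{true at} $s$ iff Verifier wins from $(z,s)$. This depends only on the part of the structure reachable from $s$. The graph is true at $s$ iff its initial node is.

There are two standard ways to turn a closed formula into an equivalent graph \cite{KMV}. We can take its syntax tree and add an up-link from each variable occurrence to its binder. If the formula is well-named, we can instead take its distinct subformulas, with downward edges to immediate subformulas and an up-link from each variable to its binder. In both cases variables and binders become unary $\vee$-nodes. The choice of priorities will not matter to us.

\begin{definition}[boundary, width]
The \emph{boundary} $\partial Z$ of a set $Z$ of nodes consists of the nodes outside $Z$ that are successors of nodes in $Z$. For $r\geq2$, the \emph{$r$-constructible} sets form the least family such that:\\
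\begin{tabular}{ll}
W1) & the empty set and all singletons are $r$-constructible;\\
W2) & if $Z_1$ and $Z_2$ are $r$-constructible and $|\partial(Z_1\cup Z_2)|\leq r$, then so is $Z_1\cup Z_2$.
\end{tabular}\\
A graph has \emph{width at most $r$} iff its set of all nodes is $r$-constructible.
\end{definition}

Every $r$-constructible set has a boundary of at most $r$ nodes. The measure is in the spirit of directed width measures such as Kelly-width \cite{HK}.

\begin{lemma}
\label{lem:vars}
The syntax tree with up-links of a closed formula with $k$ variables has width at most $\max(2,k)$.
\end{lemma}

\begin{proof}
The boundary of the subtree at $z$ consists of the binders of the variables free at $z$, so it has at most $k$ nodes. If $z$ has two children, the union of their subtrees has that same boundary. Thus we can build each subtree by uniting the subtrees of the children and then adding the root.
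\end{proof}

The next lemma adapts the separator argument that relates the size of regular expressions to cycle rank \cite{GH}.

\begin{lemma}
\label{lem:size}
The subformula graph of a closed well-named formula of size $N$ has width at most $\max(2,\log_2N)$.
\end{lemma}

\begin{proof}
Say that $b$ \emph{dominates} $c$ if every downward path from the initial node to $c$ contains $b$. Dominance arranges the nodes in a tree, and each binder dominates its variable. In fact every path from the initial node to $c$ contains all dominators of $c$: its first up-link returns to a node already visited, so up-links can be cut out one at a time.

Call a set of nodes strongly connected if the subgraph it induces is, counting singletons as such. We claim that a strongly connected set $P$ is connected in the dominance tree. Let $b$ be a longest formula in $P$. Suppose that $c\rightarrow c'$ is an edge within $P$ and that $b$ dominates $c'$. If the edge is an up-link, then $c'$ dominates $c$. If it is downward, then $c'\neq b$ and each downward path to $c$ extends to $c'$. In both cases $b$ dominates $c$. Following paths to $b$ backwards, we see that $b$ dominates all of $P$. Now let $z$ lie strictly between $b$ and some $c\in P$ in the tree. A downward path to $b$, followed by a path within $P$ to $c$, must contain $z$. As $z$ is a proper subformula of $b$, it lies on the second part. So $z\in P$, proving the claim.

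Every tree has a node whose removal leaves components of at most half its size. Hence each strongly connected $P$ has a node $z$ such that the strongly connected components of $P\setminus\{z\}$ have at most $|P|/2$ nodes each.

Put $r=\max(2,\log_2N)$. We prove the following by induction on $|P|$. If $P$ is strongly connected, $W$ is $r$-constructible, and both $\partial W$ and $\partial(W\cup P)$ lie in a set $B$ with $|B|+\log_2|P|\leq r$, then $W\cup P$ is $r$-constructible.

For $|P|=1$ this is W2. Otherwise choose $z$ as above, and list the components of $P\setminus\{z\}$ so that no edge leads from an earlier one to a later one. Add them to $W$ in this order. All the boundaries that arise lie in $B\cup\{z\}$, so the induction hypothesis applies at each step. Then add $z$.

Finally, starting from $W=\emptyset$, add the components of the whole graph in such an order, with $B=\emptyset$.
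\end{proof}

\section{Games as Programs}
\label{sec:prog}

Our structures are flowcharts that act on a memory $u\in\{0,1\}^m$ of $m$ cells. The memory is not part of the state. It is recorded only in the history of the play.

\begin{definition}[program]
A \emph{program} on $m$ cells is a finite structure whose states are of the following kinds, and whose only cycles are the loops at tests. Each state $s$ has a \emph{value} $\sem{s}:\{0,1\}^m\rightarrow\{0,1\}$.
\begin{itemize}
\item A \emph{test} $(i,b)$ has itself as its only successor, and $\sem{s}(u)=1$ iff $u_i=b$.
\item A \emph{write} $(i,b)$ has one successor $t$, and $\sem{s}(u)=\sem{t}(u[i:=b])$.
\item A \emph{choice} has one or two successors. Its value is the pointwise disjunction of their values if agent 1 owns it, and their conjunction if agent 2 does.
\end{itemize}
Choices of agent 1 are labelled $\{e\}$ and choices of agent 2 are labelled $\emptyset$. Tests and writes belong to agent 2. Their labels are given by a fixed \emph{coding}, which depends only on the kind of state and on $(i,b)$ and does not use $e$.
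\end{definition}

The value of a state plays the part that its colour plays for CTL*. By disjunctive normal form, every function $\{0,1\}^m\rightarrow\{0,1\}$ is the value of some state of some program.

Let $u\cdot s$ be the first state of a new chain of $m$ writes that stores $u$ and then leads to $s$. We say that a state formula \emph{runs programs on $m$ cells}, under a given coding, if for all $u$ and $s$ it holds at $u\cdot s$ exactly when $\sem{s}(u)=1$.

Here are two examples. The first is a request-response objective \cite{WHT} with $2m$ pairs:
\[
\rho_m=\can{1}\bigwedge_{1\leq i\leq m,\ b\in\{0,1\}}G(\req_{i,b}\rightarrow F\,\ack_{i,b}).
\]
Label a write $(i,b)$ with $\req_{i,b}$ and $\ack_{i,1-b}$. Label a test $(i,b)$ with all the $\ack$ atoms except $\ack_{i,1-b}$.

The second example has $m=2^n$ cells, with addresses written in binary using atoms $a_1,\ldots,a_n$. Label a test or write $(i,b)$ with the address of $i$, and with $\bit$ iff $b=1$. Writes also get the atom $\wri$. Put
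\[
\hit=\wri\wedge\bigwedge_{j=1}^n(a_j\leftrightarrow FG\,a_j),
\qquad
\phi_n=\can{1}\,G\bigl(\hit\rightarrow F(\hit\wedge(\bit\leftrightarrow FG\,\bit))\bigr).
\]
The length of $\phi_n$ is $O(n)$. Comparing the current address with one displayed at the end of the path is a familiar device in lower bounds for temporal logics \cite{VS,AL}.

\begin{lemma}
\label{lem:runs}
The formula $\rho_m$ runs programs on $m$ cells, and $\phi_n$ runs programs on $2^n$ cells.
\end{lemma}

\begin{proof}
A fullpath from $u\cdot s$ ends by looping at some test $(i,b)$. It contains at least one write to $i$, and only finitely many. We check that each objective holds iff the last such write stores $b$.

For $\rho_m$, the test answers every request except $\req_{i,1-b}$. That request is made exactly by the writes $(i,1-b)$ and is answered exactly by the writes $(i,b)$. For $\phi_n$, the formula $\hit$ holds exactly at the writes to $i$. The objective says that at or after each of them there is one storing $b$.

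So in both cases agent 1 wins a play iff the memory passes the final test. Backward induction shows that agent 1 can ensure this from $s$, with memory $u$, iff $\sem{s}(u)=1$.
\end{proof}

\section{The Gate and its Leak}
\label{sec:gate}

Let $m\geq3$, and put
\[
\ell=\lfloor m/3\rfloor,\qquad K=2^\ell,\qquad q=2^K.
\]
Let $\FF$ be the field with $q$ elements. Fix a basis of $\FF$ over the two-element field, indexed by $\{0,1\}^\ell$, and write $v_i$ for the $i$th coordinate of $v\in\FF$. Choose three disjoint registers $I,J,L$ of $\ell$ cells each, and write $I(u),J(u),L(u)$ for their contents in $u$.

\begin{definition}[signal]
A \emph{signal} for a function $f:\{0,1\}^m\rightarrow\{0,1\}$ is a pair of states of a program whose values are $f$ and $1-f$. It \emph{represents} $v\in\FF$ if $f(u)=v_{I(u)}$ for all $u$.
\end{definition}

Every field element is represented by some signal.

A \emph{gadget} is like a program, except that some of its states are \emph{holes}, with no label, owner or successors. The other states are \emph{inner}. An \emph{instance} of the gadget is the program obtained by identifying the holes with distinct states of a separate program. When several signals are plugged in, we use disjoint copies of their programs.

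For $w=(w^0,\ldots,w^5)\in\FF^6$ and $\zeta\in\FF$, let $h(w,\zeta)$ be the value at $\zeta$ of the polynomial of degree at most five with coefficients $w^0,\ldots,w^5$. This is a standard almost universal hash function, in the tradition of \cite{CW}:
\begin{equation}
\label{eq:hash}
\mbox{if $w\neq w'$, then $h(w,\zeta)=h(w',\zeta)$ for at most five $\zeta\in\FF$.}
\end{equation}

\begin{lemma}
\label{lem:gate}
There is a gadget, the \emph{gate}, with $\gamma=O(m)$ states including holes and with the following property. Its holes receive one fixed signal and seven input signals. If the inputs represent $w^0,\ldots,w^5$ and $\zeta$, then a designated pair of inner states, the output, represents $h(w,\zeta)$.
\end{lemma}

\begin{proof}
A state may have many predecessors, so a signal can be used repeatedly without being copied. Negation exchanges the two states of a signal. Conjunction and disjunction each take two new choices, one for each agent. Two tests give a signal for $u\mapsto u_i$. From a signal for $f$, two writes give one for $u\mapsto f(u[i:=b])$. Thus a constant number of new states suffices for each of
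\[
f(u[i:=u_j])=\bigl(u_j\wedge f(u[i:=1])\bigr)\vee\bigl(\neg u_j\wedge f(u[i:=0])\bigr)
\quad\mbox{and}\quad
f(u[i:=0])\oplus f(u[i:=1]).
\]
Call these operations substitution and summation.

Addition in $\FF$ is pointwise exclusive or. For multiplication there are constants $c_{ijk}\in\{0,1\}$ with
\[
(vv')_i=\bigoplus_{j,k}c_{ijk}\,v_j\,v'_k .
\]
The fixed signal is one for $u\mapsto c_{I(u)J(u)L(u)}$. Given signals representing $v$ and $v'$, use $2\ell$ substitutions to obtain signals for $v_{J(u)}$ and $v'_{L(u)}$. Conjoin these with the fixed signal, and sum over the $2\ell$ cells of $J$ and $L$. The result represents $vv'$ and takes $O(\ell)$ new states. Five multiplications and five additions evaluate $h$.
\end{proof}

The program behind the fixed signal is large. This will do no harm, because it is the same in every instance.

Now fix a formula graph. The next lemma limits what a set of its nodes can learn inside a gadget.

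\begin{lemma}
\label{lem:local}
Fix a gadget and a set $Z$ of nodes. In any instance, the truth values of the nodes of $Z$ at the inner states are determined by the truth values of the nodes of $Z$ at the holes, together with those of the nodes of $\partial Z$ at the inner states and holes.
\end{lemma}

\begin{proof}
Restrict the evaluation game to positions $(z,s)$ with $z\in Z$ and $s$ inner. Each move out of this set leads to a position whose winner is among the given data. Stop the play there and award it to that winner. The resulting game depends only on the given data.

A winning strategy in the original game visits only positions won by its owner, since the parity condition ignores finite prefixes. So it also wins the restricted game. Hence the two games have the same winners.
\end{proof}

The \emph{$Z$-type} of a signal lists the truth values of the nodes of $Z$ at its two states. The \emph{$B$-leak} of an instance of the gate lists the truth values of the nodes of $B$ at the $\gamma$ states of the gate. There are at most $2^{\gamma|B|}$ possible $B$-leaks. Lemma~\ref{lem:local} gives the following.
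\begin{quote}
(L) If $\partial Z\subseteq B$, then the $Z$-type of the output of the gate is determined by the $Z$-types of its seven inputs and by its $B$-leak.
\end{quote}

\section{Hiding Field Elements}
\label{sec:hide}

Throughout this section we fix a formula graph and a number $r\geq2$ with
\begin{equation}
\label{eq:small}
100\,r\gamma\leq K.
\end{equation}
Thus $q\geq2^{200}$, and a set $B$ of at most $2r$ nodes has at most $q^{1/50}$ possible leaks.

\begin{definition}[hiding]
For a set $Z$ of nodes, $\hid(Z)$ is the largest number of distinct elements of $\FF$ that are represented by signals all having the same $Z$-type.
\end{definition}

We first show that a moderately large value of $\hid(Z)$ improves itself. This will stop losses from accumulating, however many unions we take.

\begin{lemma}
\label{lem:amplify}
If $|\partial Z|\leq r$ and $\hid(Z)\geq q^{1/6}$, then $\hid(Z)\geq q^{1/2}$.
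\end{lemma}

\begin{proof}
Let $D$ be a set of at least $q^{1/6}$ elements represented by signals of one $Z$-type. Choose $w,w'\in D^6$ and $\zeta\in\FF$ uniformly and independently. By (\ref{eq:hash}), the probability that $h(w,\zeta)=h(w',\zeta)$ is at most $1/q+5/q$. Fix a $\zeta$ for which it is at most $6/q$. Then $h(\cdot,\zeta)$ takes at least $q/6$ values on $D^6$.

For each of these values, form an instance of the gate that produces it, using six of the given signals and one fixed signal representing $\zeta$. At least $q^{49/50}/6\geq q^{1/2}$ of these instances have the same $\partial Z$-leak. By (L), their outputs have the same $Z$-type.
\end{proof}

Now we come to unions. The difficulty is that two sets of nodes might determine a field element together, although neither says much about it alone. For example, each might hold one of two summands. We show that such an arrangement cannot survive repeated use of the gate.

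\begin{lemma}
\label{lem:union}
Suppose that $|\partial Z_j|\leq r$ and $\hid(Z_j)\geq q^{1/2}$ for $j=1,2$. Then $\hid(Z_1\cup Z_2)\geq q^{1/6}$.
\end{lemma}

\begin{proof}
In this proof $X$, $Y$ and $V$ are random variables, and $\|f\|_p=(\EE|f|^p)^{1/p}$. Only values of positive probability are considered.

A \emph{source} is a finite probability space carrying random variables $X$ and $Y$ and a random signal $\sigma$, such that:\\
\begin{tabular}{ll}
S1) & $\sigma$ always represents a field element, which we call $V$;\\
S2) & the $Z_1$-type of $\sigma$ is a function of $X$;\\
S3) & the $Z_2$-type of $\sigma$ is a function of $Y$.
\end{tabular}\\
For any jointly distributed $X,Y,V$ and any function $f\geq0$ of $X$, put
\[
(Mf)(y)=\max_v\ \EE\bigl[f(X)\,\ind_{V=v}\mid Y=y\bigr].
\]
When $f$ is the indicator of an event, this is the best chance, given $Y=y$, that the event occurs and a guess at $V$ is right. Let $\delta=q^{-1/6}$. Call a source \emph{$p$-good} if
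\[
\|Mf\|_p\leq\delta\,\|f\|_p\qquad\mbox{for all }f\geq0 .
\]
We construct $p$-good sources with $p$ arbitrarily close to 1.

\medskip\noindent\emph{The first source.}
Choose $\sigma$ uniformly from at least $q^{1/2}$ signals that have one $Z_2$-type and represent distinct elements. Let $X=\sigma$ and let $Y$ be constant. By the Cauchy--Schwarz inequality, $Mf\leq q^{-1/4}\|f\|_2$. So this source is 2-good.

Now suppose that we have a $p$-good source with $1<p\leq2$. In three steps we build a $p'$-good one, where
\[
\frac1{p'}=\frac12\Bigl(1+\frac1p\Bigr).
\]
Note that $1<p'<p$ and that $1-1/p'$ is half of $1-1/p$.

\medskip\noindent\emph{Step 1: take six copies.}
Take six independent copies of the source. Write $\bar X,\bar Y,\bar V$ for the resulting tuples, and $\bar M$ for the operator defined from them. We claim that
\begin{equation}
\label{eq:product}
\|\bar Mf\|_p\leq\delta^6\|f\|_p .
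\end{equation}
Let $M_j$ act as $M$ on the $j$th argument of a function, with the other arguments held fixed. By independence, the conditional expectation in $\bar Mf$ can be taken one copy at a time. Moving a maximum inside an expectation can only increase the result. So $\bar Mf\leq M_1M_2\cdots M_6f$ pointwise. Each $M_j$ multiplies the $p$-norm by at most $\delta$: apply goodness for each setting of the other arguments, and average the $p$th powers. This proves (\ref{eq:product}).

\medskip\noindent\emph{Step 2: apply the gate.}
Independently of the six copies, choose $\tau$ uniformly from at least $q^{1/2}$ signals that have one $Z_1$-type and represent distinct elements. Let $\zeta$ be the element represented by $\tau$. Feed the six signals and $\tau$ to the gate, and let $\sigma'$ be its output. Put
\[
X'=\bar X,\qquad Y'=(\bar Y,\tau),\qquad V'=h(\bar V,\zeta),
\]
and let $M'$ be the operator defined from these. We claim that
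\begin{equation}
\label{eq:hashed}
\|M'f\|_{p'}\leq4q^{-1/4}\|f\|_{p'} .
\end{equation}

Fix a value $y$ of $\bar Y$. For $w\in\FF^6$, let $P(w)=\EE[f\,\ind_{\bar V=w}\mid y]$. Then
\[
(M'f)(y,\tau)=\max_v\sum_{w:\,h(w,\zeta)=v}P(w).
\]
Bound the square of this maximum by the sum of the squares, and average over $\tau$. By (\ref{eq:hash}),
\[
\EE_\tau\bigl[(M'f)(y,\tau)^2\bigr]\leq\sum_wP(w)^2+5q^{-1/2}\,\EE[f\mid y]^2 .
\]
Since $p'/p+p'=2$, the Cauchy--Schwarz inequality gives
\[
P(w)^2\leq\EE\bigl[f^{p'/p}\,\ind_{\bar V=w}\mid y\bigr]\cdot\EE\bigl[f^{p'}\,\ind_{\bar V=w}\mid y\bigr].
\]
Hence $\sum_wP(w)^2\leq\alpha(y)\beta(y)$, where $\alpha=\bar M(f^{p'/p})$ and $\beta(y)=\EE[f^{p'}\mid y]$. As $p'\leq2$, we obtain
\[
\Bigl(\EE_\tau\bigl[(M'f)(y,\tau)^{p'}\bigr]\Bigr)^{1/p'}\leq\sqrt{\alpha(y)\beta(y)}+\sqrt5\,q^{-1/4}\,\EE[f\mid y].
\]

Now take $p'$-norms over $y$. Conditional expectation does not increase the norm, so the second term contributes at most $\sqrt5\,q^{-1/4}\|f\|_{p'}$. For the first, H\"older's inequality and (\ref{eq:product}) give
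\[
\bigl\|\sqrt{\alpha\beta}\bigr\|_{p'}
\leq\|\alpha\|_p^{1/2}\,\|\beta\|_1^{1/2}
\leq\delta^3\bigl(\EE f^{p'}\bigr)^{1/(2p)}\bigl(\EE f^{p'}\bigr)^{1/2}
=q^{-1/2}\|f\|_{p'} .
\]
Adding the two contributions proves (\ref{eq:hashed}).

\medskip\noindent\emph{Step 3: fix the leak.}
Let $B=\partial Z_1\cup\partial Z_2$ and $\varepsilon=q^{-1/50}/3$. There is an event of probability at least $3\varepsilon$ on which the $B$-leak of the new gate is constant. Shrink this event as follows. Whenever its conditional probability given some value of $X'$, or given some value of $Y'$, is positive but less than $\varepsilon$, remove all outcomes with that value. Each value is removed at most once, so the total probability removed is at most $2\varepsilon$. We are left with an event $C$ of positive probability such that
\[
\Pr(C\mid X'=x)\geq\varepsilon\quad\mbox{and}\quad\Pr(C\mid Y'=y)\geq\varepsilon
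\]
for all $x$ and $y$ that occur in $C$.

Condition on $C$. The leak is now constant, and so is the $Z_1$-type of $\tau$. By (L), the $Z_1$-type of $\sigma'$ is a function of $X'$, and its $Z_2$-type is a function of $Y'$. So we have a source. Write $\EE_C$ and $M_C$ for its expectation and its operator.

Given $f\geq0$, extend it by zero to the values of $X'$ that do not occur in $C$. For $x$ and $y$ that do occur, we have
\[
(M_Cf)(y)\leq\frac{(M'f)(y)}{\varepsilon},\qquad
\Pr(y\mid C)\leq\frac{\Pr(y)}{\Pr(C)},\qquad
\frac{\Pr(x)}{\Pr(C)}\leq\frac{\Pr(x\mid C)}{\varepsilon}.
\]
Together with (\ref{eq:hashed}), these give
\[
\EE_C\bigl[(M_Cf)^{p'}\bigr]
\leq\Bigl(\frac{4q^{-1/4}}{\varepsilon}\Bigr)^{p'}\frac{\EE f^{p'}}{\Pr(C)}
\leq\Bigl(\frac{4q^{-1/4}}{\varepsilon^2}\Bigr)^{p'}\EE_Cf^{p'} .
\]
Finally, $4q^{-1/4}/\varepsilon^2=36\,q^{-21/100}\leq\delta$, because $q\geq2^{200}$. So the new source is $p'$-good.

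\medskip\noindent\emph{The limit.}
Put $H=\hid(Z_1\cup Z_2)$ and $T=4^{|Z_1|}$, and take any $p$-good source. Some $Z_1$-type has probability $\pi\geq1/T$. Let $f$ be its indicator, which is a function of $X$ by S2. Once $Y=y$ is given and $f=1$, the $(Z_1\cup Z_2)$-type of $\sigma$ is fixed, so $V$ has at most $H$ possible values. Therefore $(Mf)(y)\geq\EE[f\mid y]/H$, and
\[
\pi/H\leq\|Mf\|_1\leq\|Mf\|_p\leq\delta\,\pi^{1/p}.
\]
Thus $1/H\leq\delta\,T^{1-1/p}$. Neither $H$ nor $T$ depends on the source. Letting $p$ tend to 1 gives $H\geq1/\delta=q^{1/6}$.
\end{proof}

The number of nodes in $Z_1$ affects only how many rounds are needed. This is why the lemma applies to formulas of any length.

\section{The Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:width}
The following holds for all sufficiently large $m$. Suppose that $\phi$ runs programs on $m$ cells under some coding. Then no formula graph of width at most $2^{m/4}$ agrees with $\phi$ at all states of all such programs.
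\end{theorem}

\begin{proof}
Let $r=2^{m/4}$. Since $\gamma=O(m)$ and $K=2^{\lfloor m/3\rfloor}$, condition (\ref{eq:small}) holds for large $m$. Take a formula graph of width at most $r$.

We show that $\hid(Z)\geq q^{1/2}$ for every $r$-constructible $Z$. If $|Z|\leq1$, there are at most four $Z$-types, so $\hid(Z)\geq q/4$. For a union formed by W2, apply Lemma~\ref{lem:union} and then Lemma~\ref{lem:amplify}.

In particular this holds for the set of all nodes. So there are two states $s$ and $t$ at which exactly the same nodes are true, and a memory $u$ with $\sem{s}(u)\neq\sem{t}(u)$. Regard the chain of writes that stores $u$ as a gadget with one hole. The set of all nodes has empty boundary, so by Lemma~\ref{lem:local} the graph has the same truth value at $u\cdot s$ and at $u\cdot t$. But $\phi$ holds at exactly one of these states.
\end{proof}

\begin{theorem}
\label{thm:main}
The following hold for all sufficiently large $m$ and $n$, even if equivalence is required only on programs.
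\begin{enumerate}
\item Every AMC formula equivalent to $\rho_m$ has more than $2^{m/4}$ variables and length more than $2^{2^{m/4}}$.
\item Every AMC formula equivalent to $\phi_n$ has more than $2^{2^{n-2}}$ variables and length more than $2^{2^{2^{n-2}}}$.
\end{enumerate}
For well-named formulas, the bounds on length also hold for size.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:runs}, Theorem~\ref{thm:width} applies to $\rho_m$, and to $\phi_n$ with $m=2^n$. Now use Lemmas~\ref{lem:vars} and~\ref{lem:size}.
\end{proof}

Parikh's game logic \cite{Par} builds games from atomic games and tests by choice, composition, iteration and exchange of the players. (It is different from the logic of the same name in \cite{AHK}.) To compare it with ATL*, we take the one-step coalition moves $\nxt{A}$ as its atomic games.

\begin{corollary}
\label{cor:gl}
With two agents and perfect recall, ATL* is not contained in the $k$-variable fragment of AMC for any $k$. For large $m$, the formula $\rho_m$ has no equivalent in game logic over one-step coalition moves.
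\end{corollary}

\begin{proof}
The first statement is immediate. The second follows from the two-variable translation of game logic \cite{Ber}, which we recall. Push exchanges of players down to the atomic games and tests. Then translate ``after game $\Gamma$, $\theta$'' by recursion on $\Gamma$, where $\theta$ has at most one free variable and tests are closed. An iteration becomes $\mu x.(\theta\vee\nxt{\Gamma}x)$ and its dual becomes $\nu x.(\theta\wedge\nxt{\Gamma}x)$, where $x$ is one of the two variables that is not free in $\theta$.
\end{proof}

\section{Upper Bounds and Comparisons}
\label{sec:upper}

The translation of ATL* through deterministic automata is known \cite{AHK,AHM}. We go through it to count variables and length, since descriptions that use equations or shared subformulas count something different.

\begin{theorem}
\label{thm:upper}
Every ATL* state formula of length $l$ is equivalent, over concurrent game structures with perfect recall, to an AMC formula with $2^{2^{O(l)}}$ variables and length $2^{2^{2^{O(l)}}}$.
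\end{theorem}

\begin{proof}
Boolean connectives are handled directly, using duals for negation. Consider $\can{A}\psi$, and regard the maximal state subformulas of $\psi$, already translated, as atoms. A letter is a truth assignment to them. By \cite{VW,Pit}, there is a deterministic parity automaton for $\psi$ with $N\leq2^{2^{O(l)}}$ states and $d\leq2^{O(l)}$ priorities.

Unravel the automaton into a tree, with one child for each letter. Replace a child by an up-link whenever it repeats the state of an ancestor and no larger priority occurs between them. In a stretch of a branch with no such repetition, the largest priority occurs at most $N$ times. These occurrences cut it into at most $N+1$ stretches with fewer priorities. By induction, branches have fewer than $(N+1)^d\leq2^{2^{O(l)}}$ nodes.

To each node $t$ associate the formula
\[
\eta x_t.\ \bigvee_{a}\bigl(\chi_a\wedge\nxt{A}\theta_{t,a}\bigr).
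\]
Here $\eta$ is $\nu$ if the priority of $t$ is even and $\mu$ otherwise. The closed formula $\chi_a$ describes the letter $a$, and $\theta_{t,a}$ is the formula of the corresponding child or the variable of the target of the up-link.

Consider an infinite walk through the tree, and the nodes it visits infinitely often. Each of them, except the one nearest the root, lies on the loop closed by an up-link to a higher such node, whose priority is at least as large. So the one nearest the root has the largest priority. Thus the fixpoint condition agrees with the acceptance condition of the automaton. Verifier must always choose the true letter, so the evaluation game of the root formula is the game in which $A$ tries to enforce $\psi$.

Variables can be named by depth and reused inside the closed formulas $\chi_a$. This gives the bound on variables. Each of the at most $l$ levels of nested quantifiers multiplies the length by at most $2^{2^{2^{O(l)}}}$, which gives the bound on length.
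\end{proof}

So both bounds in Theorem~\ref{thm:main}(2) are optimal up to the constant in the top exponent.

Simple counting gives less. The last paragraph of the proof of Theorem~\ref{thm:width} shows that the nodes true at a state must determine its value. There are $2^{2^m}$ values, so any graph for $\phi_n$ has at least $2^{2^n}$ nodes. This parallels the doubly exponential bounds for deterministic automata \cite{AL}. It says nothing about variables. Nor can an argument that applies to arbitrary graphs reach the third exponential, since the automaton itself gives a doubly exponential graph. For the same reason, our bound on size does not extend to equation systems or to closure size; see \cite{BFL,KMV} for these measures. Other lower bounds on $\mu$-calculus formulas have been obtained by formula size games \cite{HV}, for properties given in first-order logic.

The witnesses for the variable hierarchy in \cite{BGL} describe edge-labelled cliques up to simulation. One might try to express them in ATL* by moving each edge label onto a new state, where a linear-time formula can read it. However, a single variable can then hold separate information at each new state, and the lower bound is lost. The point of our gate is that it has far fewer states than the number of bits passing through it.

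Our result also says something about the ordinary modal $\mu$-calculus. On programs, $\nxt{1}\theta$ is equivalent to $(e\wedge\Diamond\theta)\vee(\neg e\wedge\Box\theta)$, so each $\rho_m$ is expressible in that calculus. Its variable hierarchy is therefore infinite even over finite structures of out-degree at most two whose only cycles are terminal loops. Unlike \cite{BGL}, we do not separate every level from the next.

Finally, the collision estimate in Step 2 of Lemma~\ref{lem:union} is the one behind the leftover hash lemma \cite{ILL}, and the change of exponent is an instance of norm interpolation. Refreshing a secret faster than it leaks is a theme of leakage-resilient cryptography \cite{DP}. Here the leak is bounded, while the memory of the two observers is finite but arbitrarily large.

\section{Conclusion}
\label{sec:concl}

We have shown that the two-variable translation of CTL* has no finite-variable counterpart for ATL* with two agents and perfect recall. In the worst case, a fixpoint formula for an ATL* property has triply exponential length and contains a subformula whose outgoing up-links have doubly exponentially many targets. Request-response objectives already take ATL* outside game logic over one-step moves.

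These bounds apply to every construction that produces an equivalent AMC formula, including tableau-based translations in the style of \cite{Dam}. They are not lower bounds for procedures that only decide satisfiability.

A next task is to find out which linear-time objectives have winning regions definable with two variables. Parity objectives do, and large request-response objectives do not. It would also be useful to know whether the bounds survive the addition of converse modalities, since our proof relies on truth at a state depending only on its future.

\begin{thebibliography}{99}

\bibitem{AHM} L.~de Alfaro, T.~A. Henzinger \& R.~Majumdar (2001): \emph{From verification to control: dynamic programs for omega-regular objectives}. In: LICS 2001.

\bibitem{AHK} R.~Alur, T.~A. Henzinger \& O.~Kupferman (2002): \emph{Alternating-time temporal logic}. Journal of the ACM 49(5).

\bibitem{AL} R.~Alur \& S.~La Torre (2004): \emph{Deterministic generators and games for LTL fragments}. ACM Transactions on Computational Logic 5(1).

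\bibitem{Ber} D.~Berwanger (2003): \emph{Game logic is strong enough for parity games}. Studia Logica 75(2).

\bibitem{BGL} D.~Berwanger, E.~Gr\"adel \& G.~Lenzi (2007): \emph{The variable hierarchy of the $\mu$-calculus is strict}. Theory of Computing Systems 40(4).

\bibitem{BC} G.~Bhat \& R.~Cleaveland (1996): \emph{Efficient model checking via the equational $\mu$-calculus}. In: LICS 1996.

\bibitem{BFL} F.~Bruse, O.~Friedmann \& M.~Lange (2015): \emph{On guarded transformation in the modal $\mu$-calculus}. Logic Journal of the IGPL 23(2). arXiv:1305.0648.

\bibitem{CW} J.~L. Carter \& M.~N. Wegman (1979): \emph{Universal classes of hash functions}. Journal of Computer and System Sciences 18(2).

\bibitem{Dam} M.~Dam (1994): \emph{CTL* and ECTL* as fragments of the modal $\mu$-calculus}. Theoretical Computer Science 126(1).

\bibitem{DP} S.~Dziembowski \& K.~Pietrzak (2008): \emph{Leakage-resilient cryptography}. In: FOCS 2008.

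\bibitem{EH} E.~A. Emerson \& J.~Y. Halpern (1986): \emph{``Sometimes'' and ``not never'' revisited: on branching versus linear time temporal logic}. Journal of the ACM 33(1).

\bibitem{GH} H.~Gruber \& M.~Holzer (2008): \emph{Finite automata, digraph connectivity, and regular expression size}. In: ICALP 2008.

\bibitem{HV} L.~Hella \& M.~Vilander (2019): \emph{Formula size games for modal logic and $\mu$-calculus}. arXiv:1912.08715.

\bibitem{HK} P.~Hunter \& S.~Kreutzer (2008): \emph{Digraph measures: Kelly decompositions, games, and orderings}. Theoretical Computer Science 399(3).

\bibitem{ILL} R.~Impagliazzo, L.~A. Levin \& M.~Luby (1989): \emph{Pseudo-random generation from one-way functions}. In: STOC 1989.

\bibitem{KMV} C.~Kupke, J.~Marti \& Y.~Venema (2020): \emph{Size matters in the modal $\mu$-calculus}. arXiv:2010.14430.

\bibitem{Par} R.~Parikh (1985): \emph{The logic of games and its applications}. Annals of Discrete Mathematics 24.

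\bibitem{Pit} N.~Piterman (2007): \emph{From nondeterministic B\"uchi and Streett automata to deterministic parity automata}. Logical Methods in Computer Science 3(3).

\bibitem{Rey} M.~Reynolds (2013): \emph{A faster tableau for CTL*}. In: GandALF 2013. arXiv:1307.4468.

\bibitem{VS} M.~Y. Vardi \& L.~Stockmeyer (1985): \emph{Improved upper and lower bounds for modal logics of programs}. In: STOC 1985.

\bibitem{VW} M.~Y. Vardi \& P.~Wolper (1994): \emph{Reasoning about infinite computations}. Information and Computation 115(1).

\bibitem{WHT} N.~Wallmeier, P.~H\"utten \& W.~Thomas (2003): \emph{Symbolic synthesis of finite-state controllers for request-response specifications}. In: CIAA 2003.

\end{thebibliography}

\end{document}
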